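\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{SGD Trains ReLU-Sine-Exponential Networks on H\"older Class\\ with Gradient Clipping, and Stalls without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai, Lu, Wang, Yang and Yang approximate H\"older functions by ReLU-sine-$2^x$ networks of logarithmic width, and propose to train them by stochastic gradient descent (SGD). These networks store the values of the target on $J$ small cubes in the digits of a few weights. We ask whether SGD can find those digits. We keep the target-independent layers fixed and train a single weight, which has to store all $J$ values. With gradient clipping, Gaussian noise and geometric schedules, SGD started from any initial value comes within $\epsilon$ of the best piecewise constant fit after a number of steps polynomial in $J$ and $1/\epsilon$. Hence a network with $\mathcal{O}(d+\log n)$ neurons and one trained weight attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ from $n$ samples in polynomially many steps. Without clipping, the same iteration stalls. Under a regularity condition on the labels, for every nonincreasing step size schedule and every noise schedule, $T$ steps from a random initialization change the expected risk by only $\mathcal{O}(\log(JT)/J)$.
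\end{abstract}

\section{Introduction}
A ReLU network needs a number of weights of order $\epsilon^{-cd}$ to approximate all H\"older functions on $[0,1]^d$ within $\epsilon$. Periodic and floor activations remove this obstacle, because they can read any digit of a weight at little cost \cite{YZ,SYZ,Y21,ZSY}. Jiao, Lai, Lu, Wang, Yang and Yang \cite{J} realize this with the continuous activations ReLU, sine and $2^x$. Their first three hidden layers do not depend on the target and send the $i$th of $J$ small cubes to the number $2^i$. The next layer recovers the value of the target on that cube from the digits of its incoming weights.

Their reason for avoiding the floor function is that the network then has generalized derivatives, so SGD can be run on it. They report two experiments but prove no convergence result, and there is reason for doubt. The loss oscillates at $J$ different scales in each of the relevant weights, and a step long enough to correct one digit overwrites all later digits. This leads to the question studied here.

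\begin{quote}
Can SGD, from an initialization that has not been prepared, write a table of $J$ function values into the digits of a weight in a number of steps polynomial in $J$?
\end{quote}

\subsection{Main Contributions}
Divide $[0,1]^d$ into $J=N^d$ cubes $Q_i$ separated by thin gaps. We study the network $\Phi_b$ of depth $5$ and width $2d\log_2N$ that consists of the first three hidden layers of \cite{J}, with base $K$ in place of $2$, followed by one sine neuron:
\[
\Phi_b(\mathbf{x})=\sin(K^ib),\qquad \mathbf{x}\in Q_i .
\]
Only $b\in\R$ is trained. The loss is the square loss, and labels are scaled to lie in $[-\frac12,\frac12]$.
\begin{itemize}
\item \emph{With clipping the answer is yes.} For every $f\in\mathcal{H}^\alpha_\mu([0,1]^d)$ with $|f|\le\frac12$ and every initial value of $b$, clipped noisy SGD with geometric schedules reaches
\[
\E\|\Phi_b-f\|_{L^2}^2\le\epsilon^2\quad\text{in}\quad \mathcal{O}\big(J^3\epsilon^{-2}\log(J/\epsilon)\big)\text{ steps},
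\]
where $N$ is of order $\sqrt d\,(2\mu/\epsilon)^{1/\alpha}$; see Corollary \ref{cor:holder}. This follows from Theorem \ref{thm:clip}, which holds for every data distribution that puts little mass on the gaps.
\item \emph{The trained network is statistically optimal.} Run on $n$ samples, the same iteration attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$, with no logarithmic loss and at most $3d+3\log_2n+2$ hidden neurons; see Corollary \ref{cor:minimax}.
\item \emph{Without clipping the answer is no.} Let the initial value be uniform on $[0,2\pi]$, let the cubes be equally likely, and let the labels carry uniform noise. For every target, every nonincreasing sequence of step sizes and every sequence of noise levels, the expected risk after $T$ steps is
\[
\tfrac12+\E f(X)^2+\mathcal{O}\Big(\frac{\log J+\log_KT}{J}\Big).
\]
The first two terms are the risk before training, so $K^{cJ}$ steps are needed to reduce it by a constant. Noiseless labels from a linear target need as many steps; see Theorem \ref{thm:noclip} and Corollary \ref{cor:sep}.
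\end{itemize}

\subsection{Related Works}
Storing a table in the frequency of one sine is classical \cite[Lemma 7.2]{AB}; see also \cite{Pi}. Networks of fixed size and arbitrary accuracy are built in \cite{Y21,ZSY}, and the number of bits they need is studied in \cite{CWW,LSYZ}. In these approximation results the weights are constructed from the target. Li, Shen, Yang and Zhang \cite{LSYZ} also prove that a fixed-size network attains the minimax regression rate. Their estimator is defined as an approximate global minimizer of the empirical risk. Ours is an iterate of SGD.

The closest work on training is by Yarotsky \cite{Y24}. He shows that gradient flow on a one-parameter model learns only a null set of targets in $\R^J$, $J\ge2$. For a given prior on $\R^J$, he constructs a two-parameter model, not given by an elementary formula, whose gradient flow from a prescribed point learns most targets. Abbe and Sandon \cite{AS} and Abbe et al.\ \cite{AKMSS} make SGD simulate a given learning algorithm. They use a specially designed initialization and a network whose size grows with the running time of that algorithm. Optimal regression rates for SGD from random initialization are known for overparameterized networks; see for example \cite{NS}.

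The ingredients of our algorithm are standard. Gradient clipping was popularized in \cite{PMB}, and clipping combined with Gaussian noise is the update of \cite{Ab}. Shrinking the noise in stages, in order to pass from coarse to fine features of the loss, is the idea of graduated optimization \cite{HLS,KLY}. Kong and Tao \cite{KT} observed that fine scales of a loss act as noise when the step is large. Two earlier separations are related to ours. Zhang et al.\ \cite{ZHSJ} show that clipping can find stationary points arbitrarily faster than gradient descent with a fixed step. Ozgul et al.\ \cite{O} give a polynomial versus exponential separation between decaying and constant step sizes in global optimization. Our lower bound holds against all decaying step sizes. Its proof uses an inequality of the type introduced by Lasota and Yorke \cite{LY} for expanding maps.

To our knowledge, no bit-extraction network was previously known to be trainable by a gradient method from arbitrary initialization in polynomially many steps. Section 2 fixes notation. Section 3 treats SGD with clipping and Section 4 treats SGD without it. Section 5 lists what remains open.

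\section{Notations}
The letters $C,c$ denote positive absolute constants that may change from line to line, and $\log$ is the natural logarithm. For $\mu>0$ and $\alpha\in(0,1]$, the class $\mathcal{H}^\alpha_\mu([0,1]^d)$ consists of the functions with $|f(\mathbf{x})-f(\mathbf{x}')|\le\mu\|\mathbf{x}-\mathbf{x}'\|_2^\alpha$. As in \cite{J}, the depth of a network is its number of affine maps, and its width is the size of its largest layer.

Let $N\ge2$ be a power of two, $J=N^d$ and $0<\delta\le\frac1{2N}$. For $k_1,\dots,k_d\in\{0,\dots,N-1\}$ put
\[
Q_i=\prod_{l=1}^d\Big[\frac{k_l}{N},\frac{k_l+1}{N}-\delta\Big],\qquad i=1+\sum_{l=1}^dk_lN^{l-1}\in\{1,\dots,J\}.
\]
The gap region $\Omega=[0,1]^d\setminus\bigcup_iQ_i$ has volume at most $dN\delta$.

Let $\nu$ be the law of a pair $(X,Y)\in[0,1]^d\times[-\frac12,\frac12]$. We write
\[
p_i=\PP(X\in Q_i),\qquad m_i=\E[Y\mid X\in Q_i],
\]
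with $m_i=0$ if $p_i=0$. Set $\clip_\tau(z)=\max\{-\tau,\min\{z,\tau\}\}$.

\begin{Definition}
Let $g(b;\mathbf{x},y)=\partial_b\,\frac12(\Phi_b(\mathbf{x})-y)^2$. Given deterministic step sizes $\eta_t>0$, noise levels $\sigma_t\ge0$ and thresholds $\tau_t\in(0,\infty]$, SGD is the iteration
\begin{equation}\label{eq:sgd}
\widetilde b_t=b_t+\sigma_t\xi_t,\qquad b_{t+1}=\widetilde b_t-\eta_t\clip_{\tau_t}\big(g(\widetilde b_t;X_t,Y_t)\big),
\end{equation}
where $b_0$, the samples $(X_t,Y_t)\sim\nu$ and the standard Gaussian variables $\xi_t$ are independent. It is \emph{unclipped} if $\tau_t=\infty$ for all $t$. Plain SGD is the case $\tau_t=\infty$, $\sigma_t=0$.
\end{Definition}

Let $\T=\R/2\pi\mathbb{Z}$, with uniform density $\bar\rho=\frac1{2\pi}$. For an integrable function $\rho$ on $\R$ or $\T$, let $\TV(\rho)$ be the total mass of its distributional derivative. We use three elementary facts.
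\begin{itemize}
\item[(V1)] The variation of a mixture is at most the average of the variations. Hence convolution with a probability measure does not increase $\TV$. Neither does wrapping a function from $\R$ onto $\T$.
\item[(V2)] Let $F$ be a $C^2$ map on an interval containing the support of $\rho$, or a $C^2$ diffeomorphism of $\T$, with $F'\ge\kappa>0$ and $|F''|\le M$. The image of $\rho$ under $F$ has density $(\rho/F')\circ F^{-1}$. By the product rule, its variation is at most $\TV(\rho)/\kappa+M\|\rho\|_1/\kappa^2$.
\item[(V3)] If $b$ has probability density $\rho$ on $\T$ and $l\ge1$ is an integer, then $lb$ has density $u\mapsto\frac1l\sum_{r=0}^{l-1}\rho(\frac{u+2\pi r}{l})$. This density has variation at most $\TV(\rho)/l$, so its $L^1$ distance from $\bar\rho$ is at most $2\pi\TV(\rho)/l$.
\end{itemize}

\section{Training with clipping}
We begin with the network. Its first three hidden layers follow \cite{J}.

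\begin{Lemma}\label{lem:net}
Let $K\ge2$ be an integer. There is a continuous function $\iota:[0,1]^d\to[1,J]$, equal to $i$ on $Q_i$, such that $\Phi_b=\sin(bK^{\iota})$ is a ReLU-sine-$2^x$ network of depth $5$ and width $2d\log_2N$. It has $3\log_2J+2$ hidden neurons, and $b$ is one of its weights.
\end{Lemma}
\begin{proof}
For $0\le r<\log_2N$ let $s_r(x)=\sin\big(\pi2^{-r}N(x+\delta/2)\big)$. On $[\frac kN,\frac{k+1}N-\delta]$ this function has sign $(-1)^{\lfloor k/2^r\rfloor}$, and $|s_r|\ge\sin(\pi2^{-r}N\delta/2)\ge\delta$. The ramp
\[
\varphi(z)=\relu\Big(\frac12-\frac z{2\delta}\Big)-\relu\Big(-\frac12-\frac z{2\delta}\Big)
\]
equals $1$ for $z\le-\delta$ and $0$ for $z\ge\delta$. So $\varphi(s_r(x))$ is the binary digit of $k$ of weight $2^r$. Put
\[
\iota(\mathbf{x})=1+\sum_{l=1}^d\sum_{r}N^{l-1}2^r\varphi(s_r(x_l)).
\]
This takes $\log_2J$ sine neurons and $2\log_2J$ ReLU neurons. One $2^x$ neuron computes $K^\iota=2^{\iota\log_2K}$, and one sine neuron with incoming weight $b$ computes $\Phi_b$.
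\end{proof}

On the cubes, the stochastic gradient is
\begin{equation}\label{eq:G}
g(b;\mathbf{x},y)=K^jG(K^jb,y)\quad(\mathbf{x}\in Q_j),\qquad G(v,y)=(\sin v-y)\cos v .
\end{equation}
We have $\partial_vG=\cos2v+y\sin v$. For $|y|\le\frac12$,
\begin{equation}\label{eq:Gbounds}
|G|\le\tfrac32,\qquad|\partial_vG|\le\tfrac32,\qquad|\partial_v^2G|\le\tfrac52,\qquad G(\pi-v,y)=-G(v,y).
\end{equation}

\begin{Remark}
The construction in \cite{J} has base $2$ and uses $M$ sine neurons, one for each bit of the output. Each is followed by a ramp of width about $2^{-J}$. If the $M$ incoming weights are uniformly distributed over a period, then with probability at least $1-MJ2^{-J}$ every ramp is saturated on every cube, and the gradient in these weights is zero there. We therefore drop the ramps and enlarge the base, so that one sine carries the whole value.
\end{Remark}

\begin{Theorem}\label{thm:clip}
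Let $0<h\le\frac12$, $K\ge h^{-2}$ and $\PP(X\in\Omega)\le h$. Choose $p$ with $h\le p\le\max\{h,\min_ip_i\}$; the choice $p=h$ is always allowed. Run \eqref{eq:sgd} for $J$ stages of $S=\lceil200(hp)^{-1}\log(1/h)\rceil$ steps each, using in stage $k$
\begin{equation}\label{eq:schedule}
\eta_t=hK^{-2k},\qquad\sigma_t=4hK^{-k},\qquad\tau_t=\tfrac32K^k .
\end{equation}
Then for every $b_0\in\R$,
\begin{equation}\label{eq:main}
p_i\,\E\big(\sin(K^ib_{JS})-m_i\big)^2\le Ch,\qquad i=1,\dots,J.
\end{equation}
The bound remains valid if each $b_{t+1}$ is rounded with an error of at most $h^2K^{-J}$.
\end{Theorem}

The proof follows the phase $u=K^kb$ through stage $k$. Samples from earlier cubes barely move $u$. Samples from later cubes have huge gradients, but clipping limits their steps to size $\mathcal{O}(h)$. Clipping also preserves the symmetry in \eqref{eq:Gbounds}, so after the Gaussian perturbation these steps have almost zero mean. What remains is a noisy gradient descent for the loss on $Q_k$. As a function of $u$, that loss has only global minima and strict local maxima as critical points. One Lyapunov function, treated in Lemma \ref{lem:lyap} after the proof, controls both the escape from the maxima and the approach to the minima. Later stages move $u$ too little to undo the result.

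\begin{proof}
Fix $k$ and a step $t$ of stage $k$, and condition on everything before this step. Put $u=K^kb_t$. The increment of $u$ is
\[
\Delta=4h\xi_t-hZ+e,\qquad Z=\clip_{3/2}\big(K^{-k}g(\widetilde b_t;X_t,Y_t)\big),
\]
where $|e|\le h^2$ accounts for rounding. Since $|hZ|+|e|\le2h$, the triangle inequality in $L^2$ and $L^7$ gives
\begin{equation}\label{eq:moments}
4h^2\le\E\Delta^2\le36h^2,\qquad\E|\Delta|^7\le Ch^7 .
\end{equation}

To compute $\E Z$ we split according to the position of $X_t$.
\begin{itemize}
\item The region $\Omega$ contributes at most $\frac32h$ in absolute value.
\item On $Q_j$ with $j<k$ we have $|Z|\le\frac3{2K}\le h$.
\item On $Q_k$ no clipping occurs. The contribution is $p_k\E G(u+4h\xi_t,m_k)=p_kG(u,m_k)+\mathcal{O}(h)$.
\item On $Q_j$ with $j>k$, given $Y_t=y$, we have $Z=\psi(K^{j-k}u+\Lambda\xi_t)$, where
\[
\psi(v)=\clip_{3/2}\big(K^{j-k}G(v,y)\big),\qquad\Lambda=4hK^{j-k}\ge4/h .
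\]
The function $\psi$ is $2\pi$-periodic and satisfies $\psi(\pi-v)=-\psi(v)$. It therefore has mean zero and an antiderivative $\Psi$ with $|\Psi|\le3\pi$. Gaussian integration by parts gives, for every $v$,
\[
|\E\psi(v+\Lambda\xi_t)|=\Lambda^{-1}|\E\,\xi_t\Psi(v+\Lambda\xi_t)|\le3h .
\]
\end{itemize}
With $a=hp_k$, these estimates yield
\begin{equation}\label{eq:drift}
|\E\Delta+aG(u,m_k)|\le Ch^2 .
\end{equation}

Let $B\ge1$ be an absolute constant that serves as $C$ in both \eqref{eq:moments} and \eqref{eq:drift}, and take $\gamma_0$ from Lemma \ref{lem:lyap}. If $p_k\le144h/\gamma_0^2$, then \eqref{eq:main} holds for $i=k$, because the square is at most $\frac94$. Otherwise $p_k\ge p$, and $\gamma=12h/\sqrt a$ satisfies $144h\le\gamma^2=144h/p_k\le\gamma_0^2$. The lemma then applies at every step of the stage to
\[
W(u)=\frac{(\sin u-m_k)^2}{\sqrt{\cos^2u+\gamma^2}} .
\]
We have $W\le\frac9{4\gamma}$ everywhere and $aS\ge200\log(1/h)$. Iterating the lemma gives
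\[
\E W(K^kb_{kS})\le\frac9{4\gamma}e^{-aS/100}+\frac{Ch^2}{a}\le\frac{9h^2}{4\gamma}+\frac{Ch}{p_k}\le\frac{Ch}{p_k}.
\]
Since $(\sin u-m_k)^2\le2W(u)$, the bound \eqref{eq:main} for $i=k$ holds at the end of stage $k$.

By \eqref{eq:moments}, each step of a later stage $l$ changes $b$ by at most $6hK^{-l}$ in $L^2$. As $S\le Ch^{-2}\log(1/h)$ and $K\ge h^{-2}$,
\[
\E\big(K^kb_{JS}-K^kb_{kS}\big)^2\le\Big(\frac{6hS}{K-1}\Big)^2\le Ch^2\log^2(1/h)\le Ch .
\]
The sine is $1$-Lipschitz, so \eqref{eq:main} follows.
\end{proof}

It remains to prove the Lyapunov inequality.

\begin{Lemma}\label{lem:lyap}
For each $B\ge1$ there are $\gamma_0\in(0,\frac12]$ and $C_1>0$ with the following property. Let $|m|\le\frac12$, $0<a\le h$ and $\gamma=12h/\sqrt a\le\gamma_0$, and put $W(u)=(\sin u-m)^2(\cos^2u+\gamma^2)^{-1/2}$. If $u\in\R$ and a random variable $\Delta$ satisfy
\[
|\E\Delta+aG(u,m)|\le Bh^2,\qquad4h^2\le\E\Delta^2\le36h^2,\qquad\E|\Delta|^7\le Bh^7,
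\]
then $\E W(u+\Delta)\le(1-\frac a{100})W(u)+C_1h^2$.
\end{Lemma}
\begin{proof}
In this proof $C$ may depend on $B$. Note that $h^2=a\gamma^2/144$ and $h\le\gamma^2$. Write
\[
s=\sin u,\quad z=\cos u,\quad q=z^2+\gamma^2,\quad\vartheta=z^2/q,\quad P=(s-m)^2,\quad R=q^{-1/2},
\]
so that $W=PR$. Differentiation gives
\begin{equation}\label{eq:R}
\frac{R'}R=\frac{sz}q,\qquad\frac{R''}R=\frac{2z^2-1+3s^2\vartheta}{q}.
\end{equation}
From $|q'|\le2\sqrt q$ and the boundedness of $q,q'',q'''$ we get $|W^{(r)}|\le Cq^{-(r+1)/2}$ for $r\le3$. The function $\sqrt q$ is $1$-Lipschitz and at least $\gamma$. Hence $|W'''|\le Cq(u)^{-2}(1+|\Delta|/\gamma)^4$ between $u$ and $u+\Delta$. Taylor's formula and the moment bounds give
\begin{equation}\label{eq:taylor}
\E W(u+\Delta)-W(u)\le-aG(u,m)W'+\tfrac12W''\,\E\Delta^2+C\Big(\frac{h^2}q+\frac{h^3}{q^2}\Big).
\end{equation}
By \eqref{eq:R}, and because $0\le\vartheta\le1$,
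\begin{equation}\label{eq:first}
G(u,m)W'=W\big(2z^2+s(s-m)\vartheta\big)\ge\vartheta W(2-s^2-sm)\ge\tfrac12\vartheta W .
\end{equation}

If $|z|\ge\frac12$, then $q\ge\frac14$ and $\vartheta\ge\frac12$. The right side of \eqref{eq:taylor} is then at most $-\frac a4W+Ch^2$, as required.

If $|z|<\frac12$, then $P\ge(\frac{\sqrt3-1}2)^2>\frac18$. So $P''/P$ and $(P'/P)(R'/R)=2s\vartheta/(s-m)$ are bounded. Using \eqref{eq:R} and $1/q=(1-\vartheta)/\gamma^2$, we obtain
\[
\frac{W''}W\le\frac{(3\vartheta-1)(1-\vartheta)}{\gamma^2}+C\le\frac{4\vartheta-1}{\gamma^2}+C .
\]
Apply the upper bound for $\E\Delta^2$ to the positive terms and the lower bound to the negative term:
\[
\tfrac12W''\,\E\Delta^2\le\Big(\frac{(72\vartheta-2)h^2}{\gamma^2}+Ch^2\Big)W=\Big(\frac{a\vartheta}2-\frac a{72}+Ch^2\Big)W .
\]
Since $W\ge\frac18q^{-1/2}$ and $q\ge\gamma^2$, the last term of \eqref{eq:taylor} is at most $C(h^2/\gamma+h^3/\gamma^3)W\le Ca\gamma W$. Combined with \eqref{eq:first}, the terms containing $\vartheta$ cancel. The right side of \eqref{eq:taylor} is thus at most $(-\frac1{72}+C\gamma)aW$, which is at most $-\frac a{100}W$ once $\gamma_0$ is small.
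\end{proof}

We now specialize to H\"older targets. The first corollary includes the noiseless labels $Y=f(X)$ used in the experiments of \cite{J}.

\begin{Corollary}\label{cor:holder}
Let $X$ be uniform on $[0,1]^d$, let $|Y|\le\frac12$, and let $\E[Y\mid X]=f(X)$ with $f\in\mathcal{H}^\alpha_\mu([0,1]^d)$. Given $\epsilon\in(0,1]$, let $N\ge2$ be the least power of two with $N\ge\sqrt d\,(2\mu/\epsilon)^{1/\alpha}$. There are $K$, $\delta$ and a schedule \eqref{eq:schedule}, all independent of $f$, such that for every $b_0\in\R$,
\[
\E\|\Phi_{b_T}-f\|_{L^2}^2\le\epsilon^2,\qquad\text{where}\quad T=JS\le CJ^3\epsilon^{-2}\log(J/\epsilon).
\]
\end{Corollary}
\begin{proof}
Take $h=c\epsilon^2/J$, $K=\lceil h^{-2}\rceil$ and any $\delta\le h/(dN)$. Then $|\Omega|\le h$ and $p_i\ge\frac1{2J}$, so we may take $p=\frac1{2J}$. The number $m_i$ is the mean of $f$ on $Q_i$, and $|f-m_i|\le\mu(\sqrt d/N)^\alpha$ there. Therefore
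\begin{equation}\label{eq:split}
\|\Phi_b-f\|_{L^2}^2\le\sum_{i=1}^Jp_i\big(\sin(K^ib)-m_i\big)^2+\mu^2\Big(\frac{\sqrt d}N\Big)^{2\alpha}+\frac94|\Omega| .
\end{equation}
By Theorem \ref{thm:clip}, the expectation at $b=b_T$ is at most $CJh+\epsilon^2/4$. This is at most $\epsilon^2$ if $c$ is small.
\end{proof}

Theorem \ref{thm:clip} also applies to empirical measures, so samples can be reused.

\begin{Corollary}\label{cor:minimax}
Take $n\ge2$ independent samples from the law in Corollary \ref{cor:holder}. Let $N$ be the power of two in $[n^{1/(2\alpha+d)},2n^{1/(2\alpha+d)})$, and put $h=p=1/n$, $K=n^2$ and $\delta=1/(dNn^2)$. Run the iteration of Theorem \ref{thm:clip}, drawing at each step one of the $n$ samples uniformly at random. For every $b_0\in\R$, after $T=JS\le CJn^2\log n$ steps,
\[
\E\|\Phi_{b_T}-f\|_{L^2}^2\le\big(\mu^2d^\alpha+C2^d\big)\,n^{-2\alpha/(2\alpha+d)} .
\]
The network has at most $3d+3\log_2n+2$ hidden neurons.
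\end{Corollary}
\begin{proof}
Let $p_i,m_i$ refer to the population. Let $n_i$ be the number of samples in $Q_i$, and let $\widehat m_i$ be the mean of their labels. With probability at least $1-1/n$ no sample lies in $\Omega$. On this event Theorem \ref{thm:clip} applies to the empirical measure. Conditionally on the samples, it gives $\E(\sin(K^ib_T)-\widehat m_i)^2\le C/n_i$ whenever $n_i\ge1$. Also $\E[(\widehat m_i-m_i)^2\mid n_i]\le1/n_i$. When $n_i=0$ or a sample lies in $\Omega$, we bound the squared error by $\frac94$. Since $n_i$ is binomial,
\[
\E\big(\sin(K^ib_T)-m_i\big)^2\le C\,\E\frac1{n_i+1}+\frac Cn\le\frac C{np_i}.
\]
Insert this into \eqref{eq:split} and use $J\le2^dn^{d/(2\alpha+d)}$. The neuron count comes from Lemma \ref{lem:net}.
\end{proof}

This is the minimax rate for the H\"older class \cite{St}. Table \ref{tab} compares the result with earlier ones.

\begin{table}[ht]
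\centering\small
\caption{How the target-dependent weights are obtained}\label{tab}
\begin{tabular}{llll}
\toprule
Paper&Target-dependent weights&Method&Initialization\\
\midrule
\cite{J}&$\mathcal{O}(\log\frac1\epsilon)$&construction from $f$&none\\
\cite{LSYZ}&fixed number&empirical risk minimization&none\\
\cite{Y24}&two&gradient flow, for most targets&prescribed\\
\cite{AS,AKMSS}&polynomial in running time&SGD&designed\\
Theorem \ref{thm:clip}&one&clipped noisy SGD, for all targets&arbitrary\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
The loss minimized here has many local minima. Let $p_i=1/J$ and $K\ge12$. At the points where $K^Jb$ is an odd multiple of $\pi/4$, the values $G(K^Jb,m_J)$ alternate in sign and exceed $0.14$ in absolute value. On the other hand $\sum_{j<J}K^{j-J}|G|\le\frac3{2(K-1)}<0.14$. So the population loss has at least $2K^J$ local minima in $[0,2\pi)$.
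\end{Remark}

\begin{Remark}
With $K=\lceil h^{-2}\rceil$, it suffices to keep $\mathcal{O}(J\log(1/h))$ binary digits of $b$ after the point. Like the number of steps, this is exponential in $d$. That cannot be avoided, since any method needs at least of order $\epsilon^{-d/\alpha}$ bits and samples on this class.
\end{Remark}

\begin{Remark}
The proofs use only that $\iota=i$ on $Q_i$. They apply equally to $\iota(\mathbf{x})=1+\sum_lN^{l-1}\lfloor Nx_l\rfloor$, because no derivative of $\iota$ is taken. If floor activations are allowed, Corollary \ref{cor:minimax} therefore holds with $d+2$ hidden neurons for every $n$.
\end{Remark}

\section{Training without clipping}
In this section $K\ge2$ is any integer, and we assume the following.
\begin{itemize}
\item[(A)] $p_i=1/J$ for all $i$. Given $X\in Q_i$, the label $Y\in[-\frac12,\frac12]$ has a density whose variation on $\R$ is at most $V$.
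\end{itemize}
Necessarily $V\ge2$. By \eqref{eq:G}, the iteration \eqref{eq:sgd} is a Markov chain on $\T$. For a step size $\eta$, let $P_j$ be the operator that maps the density of $b$ to the density after one unclipped gradient step with a sample from $Q_j$.

\begin{Lemma}\label{lem:LY}
Let $\rho$ be a probability density of bounded variation on $\T$. Put $\lambda=K^j$ and $A=\eta\lambda^2$.

(1) If $A\le\frac13$, then
\[
\TV(P_j\rho)\le(1+3A)\TV(\rho)+CA\lambda,\qquad\|P_j\rho-\rho\|_1\le C\big(\eta\lambda\TV(\rho)+A\big).
\]

(2) If $A>\frac13$, then $\TV(P_j\rho)\le C\big(\TV(\rho)+V\lambda\big)/A$.
\end{Lemma}
\begin{proof}
For a fixed label $y$, the step is the map $F(b)=b-\eta\lambda G(\lambda b,y)$. It satisfies $F'=1-A\,\partial_vG$ and $|F''|\le\frac52A\lambda$.

(1) Here $F$ is a diffeomorphism of $\T$ with $F'\ge1-\frac32A\ge\frac12$. The first bound follows from (V2) after averaging over $y$. By a change of variables, the $L^1$ distance between $\rho$ and its image is
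\[
\int|\rho-(\rho\circ F)F'|\le\int|\rho-\rho\circ F|+\int(\rho\circ F)\,|1-F'|\le2\sup_b|F(b)-b|\,\TV(\rho)+3A .
\]
Since $|F(b)-b|\le\frac32\eta\lambda$, averaging over $y$ gives the second bound.

(2) Let $\chi(b)=\min\{1,\max\{0,2-8|\cos\lambda b|\}\}$, and split $\rho=(1-\chi)\rho+\chi\rho$.

The first part is supported where $|\cos\lambda b|\ge\frac18$. For such a fixed $b$, the new position is an affine function of the label with slope $\eta\lambda\cos\lambda b$. Its density has variation at most $8V/(\eta\lambda)=8V\lambda/A$. By (V1), the same bound holds for the image of $(1-\chi)\rho$.

The second part is a sum of pieces supported on the disjoint arcs where $|\cos\lambda b|\le\frac14$. Their variations add up to $\TV(\chi\rho)\le\TV(\rho)+8\lambda$. On these arcs $\partial_vG\le-\frac78+\frac12$, so $F'\ge\frac38A$ for every label. Apply (V2) to each piece, sum, and average over $y$. The image of $\chi\rho$ has variation at most $C(\TV(\rho)+\lambda)/A$.
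\end{proof}

Let $f(X)=\E[Y\mid X]$, and define the risk $\mathcal{R}(b)=\E_X(\Phi_b(X)-f(X))^2$.

\begin{Theorem}\label{thm:noclip}
Assume (A), and let $b_0$ be uniform on $[0,2\pi]$. Run \eqref{eq:sgd} without clipping, with any step sizes $\eta_0\ge\eta_1\ge\dots>0$ and any noise levels $\sigma_t\ge0$. Then for every $T\ge1$,
\[
\Big|\E\mathcal{R}(b_T)-\frac12-\E f(X)^2\Big|\le C\,\frac{\log V\,\log J+\log_KT}{J}.
\]
\end{Theorem}

The proof first shows that the density of $b_t$ stays smooth at scale $\sqrt{\eta_t}$. It then fixes a cube $Q_i$ and divides time into three periods. In the first, steps are large and later cubes keep randomizing the phase $K^ib$. In the second, samples from $Q_i$ move $b$ by much less than $\sqrt{\eta_t}$, so they leave almost no trace in its law. In the third, no gradient step moves the phase appreciably.

\begin{proof}
Let $\rho_t$ and $\widetilde\rho_t$ be the densities of $b_t$ and $\widetilde b_t$ on $\T$. Then $\rho_0=\bar\rho$ and $\rho_{t+1}=\frac1J\sum_jP_j\widetilde\rho_t$, where $P_j$ uses the step size $\eta_t$. Put $x_j=\sqrt{\eta_t}\,K^j$. Call $j$ \emph{slow} at time $t$ if $x_j^2\le\frac13$, and \emph{fast} otherwise. The $x_j$ form a geometric sequence of ratio at least $2$, so
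\begin{equation}\label{eq:geom}
\sum_{j\text{ slow}}x_j^r+\sum_{j\text{ fast}}x_j^{-r}\le C,\qquad r=1,2,3 .
\end{equation}

Fix $i$ such that $k=J-i\ge k_0$, where the absolute constant $k_0\ge8$ is chosen below. Let $t_1$ be the number of times $t<T$ with $\eta_t\ge K^{-2i-k/2}$, and let $t_2$ be the number with $\eta_t\ge K^{-2i-3k/2}$. By monotonicity these times form initial segments, and $t_1\le t_2\le T$. Write $u_t=K^ib_t\in\T$.

\emph{Step 1: smoothness for $t<t_2$.} Every $j\ge i+3k/4$ is fast, so at least $k/4$ indices are fast. Put $v_t=\sqrt{\eta_t}\,\TV(\rho_t)$. By (V1) and Lemma \ref{lem:LY}, the quantity $\sqrt{\eta_t}\,\TV(P_j\widetilde\rho_t)$ is at most $(1+3x_j^2)v_t+Cx_j^3$ for slow $j$, and at most $C(v_t+Vx_j)/x_j^2$ for fast $j$. Average over $j$, and use \eqref{eq:geom} and $\eta_{t+1}\le\eta_t$. For an absolute constant $C_2\ge1$,
\[
v_{t+1}\le\Big(1-\frac{k/4-C_2}J\Big)v_t+\frac{C_2V}J .
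\]
Take $k_0=8C_2$. Since $v_0=0$, induction gives $v_t\le V$ for $t<t_2$. For these $t$, Lemma \ref{lem:LY} now yields
\begin{equation}\label{eq:two}
\|P_j\widetilde\rho_t-\widetilde\rho_t\|_1\le CVx_j\quad(j\text{ slow}),\qquad
\TV(P_j\widetilde\rho_t)\le\frac{CV}{\eta_tK^j}\quad(j\text{ fast}).
\end{equation}

\emph{Step 2: the period $t<t_1$.} For a probability density $\rho$ of $b$, let $D(\rho)$ be the $L^1$ distance between the density of $K^ib$ and $\bar\rho$. The functional $D$ is convex, $1$-Lipschitz in $L^1$ and at most $2$, and $D(\widetilde\rho_t)\le D(\rho_t)$. For fast $j$, (V3) and \eqref{eq:two} give
\begin{equation}\label{eq:D}
D(P_j\widetilde\rho_t)\le\frac{CV}{\eta_tK^{i+j}} .
\end{equation}
We distinguish four kinds of indices.
\begin{itemize}
\item If $j\ge i+k/2$, then $j$ is fast, and \eqref{eq:D} gives $D(P_j\widetilde\rho_t)\le CVK^{-(j-i-k/2)}$. There are at least $k/2$ such $j$.
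\item If $j$ is slow, then \eqref{eq:two} gives $D(P_j\widetilde\rho_t)\le D(\rho_t)+CVx_j$.
\item If $j$ is fast and $j<i$, then \eqref{eq:D} gives $D(P_j\widetilde\rho_t)\le CVx_j^{-2}$.
\item If $j$ is fast and $i\le j<i+k/2$, then $K^jb$ is a function of $K^ib\in\T$. So the step acts on $K^ib$ as a Markov kernel, and
\[
D(P_j\widetilde\rho_t)\le D(\rho_t)+\|P_j\bar\rho-\bar\rho\|_1 .
\]
The density $P_j\bar\rho$ has period $2\pi K^{-j}$. By Lemma \ref{lem:LY}(2), its variation over one period is at most $CVx_j^{-2}$. Hence the last term is at most $CVx_j^{-2}$.
\end{itemize}
Since $D\le2$, each error term may be replaced by its minimum with $2$. Within each kind, the error terms form a geometric sequence, with ratio at least $2$ in one direction and largest term at most $CV$. The truncated terms therefore sum to at most $C\log V$. By convexity,
\[
D(\rho_{t+1})\le\Big(1-\frac k{2J}\Big)D(\rho_t)+\frac{C\log V}J .
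\]
As $D(\rho_0)=0$, we conclude that $D(\rho_{t_1})\le C(\log V)/k$.

\emph{Step 3: the period $t_1\le t<t_2$.} For $j\le i+1$ we have $x_j\le K^{1-k/4}\le\frac12$, so these indices are slow. Let $\widehat P_t$ be the transition operator of the modified iteration that adds the Gaussian noise as before, but skips the gradient step whenever $X_t\in Q_1\cup\dots\cup Q_{i+1}$. By \eqref{eq:two}, $\|\rho_{t+1}-\widehat P_t\rho_t\|_1\le CVK^{1-k/4}$. Markov operators do not increase $L^1$ distances, so
\[
\|\rho_{t_2}-\widehat P_{t_2-1}\cdots\widehat P_{t_1}\rho_{t_1}\|_1\le CVTK^{1-k/4}.
\]
Under the modified iteration, $u=K^ib$ is itself a Markov chain, and its increments depend on $u$ only through $K^2u\in\T$. Its kernels thus commute with the rotation by $2\pi/K^2$. If this chain starts from the uniform law, its law remains invariant under that rotation. Since $K^2\ge4$, both $\sin u$ and $\cos2u$ then have mean zero. Starting instead from the law of $u_{t_1}$ changes each mean by at most $D(\rho_{t_1})$. Therefore
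\begin{equation}\label{eq:fourier}
|\E\sin u_{t_2}|+|\E\cos2u_{t_2}|\le\frac{C\log V}k+CVTK^{1-k/4}.
\end{equation}

\emph{Step 4: the period $t_2\le t<T$.} Together, the gradient steps of this period move $u$ by at most
\[
\tfrac32TK^{-2i-3k/2}K^{i+J}=\tfrac32TK^{-k/2}.
\]
The sum of the Gaussian perturbations is symmetric and independent of $u_{t_2}$. Adding it multiplies each mean in \eqref{eq:fourier} by a number of absolute value at most $1$. So \eqref{eq:fourier} also holds for $u_T$, with a larger $C$.

\emph{Step 5: summation over the cubes.} We have $(\sin u-f)^2=\frac12+f^2-\frac12\cos2u-2f\sin u$ and $|m_i|\le\frac12$. The left side of the asserted inequality is therefore at most
\[
\frac1J\sum_{i=1}^J\big(|\E\sin(K^ib_T)|+|\E\cos(2K^ib_T)|\big).
\]
Bound a summand by $2$ if $J-i<k_0+4\log_K(VT)$, and by Step 4 otherwise. The sum is at most $C(1+\log_K(VT)+\log V\log J)$. Since $V,J\ge2$, the theorem follows.
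\end{proof}

\begin{Corollary}\label{cor:sep}
Let $X$ be uniform on $\bigcup_iQ_i$, and let $J$ exceed a suitable absolute constant. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $Y=f(X)+U$, where $f$ is any measurable function with $|f|\le\frac14$, and $U$ is independent of $X$ and uniform on $[-\frac14,\frac14]$;
\item[(b)] $Y=f(X)$, where $f(\mathbf{x})=x_1/2$.
\end{itemize}
Then every iteration as in Theorem \ref{thm:noclip} satisfies $\E\mathcal{R}(b_T)\ge\frac14$ for all $T\le K^{cJ}$.
\end{Corollary}
\begin{proof}
In case (a), (V1) shows that (A) holds with $V=4$. In case (b), the label on each cube is uniform on an interval of length at least $\frac1{4N}$, so (A) holds with $V=8N\le8J$. In both cases Theorem \ref{thm:noclip} gives $\E\mathcal{R}(b_T)\ge\frac12-C(\log^2J+\log_KT)/J$.
\end{proof}

\begin{Remark}
Take $h=c\epsilon^2/J$ and $K=\lceil h^{-2}\rceil$. Theorem \ref{thm:clip} applies to the same network, data and initialization as Corollary \ref{cor:sep}, and its step sizes are nonincreasing. Clipping is thus the only reason why $\mathcal{O}(J^3\epsilon^{-2}\log(J/\epsilon))$ steps suffice in one case while $K^{cJ}$ steps do not suffice in the other.

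If $X$ is uniform on all of $[0,1]^d$, the first $T$ samples avoid $\Omega$ with probability at least $1-TdN\delta$. Theorem \ref{thm:noclip} then holds with the additional term $CTdN\delta$. One may take $\delta$ arbitrarily small without affecting the size of the network or Corollary \ref{cor:holder}.
\end{Remark}

\section{Conclusion}
The approximation power of ReLU-sine-$2^x$ networks can be reached by a gradient method. Clipped noisy SGD writes the whole table of function values into one weight, from any starting point and in polynomially many steps, and the resulting estimator attains the minimax rate. Differentiability alone does not give this: without clipping, exponentially many steps are needed.

Two limitations suggest further questions. We keep the layers that locate the cube fixed, and we do not know whether they can be trained together with $b$ from a random initialization. Our lower bound concerns single samples and nonincreasing deterministic step sizes. It does not cover cyclic schedules, mini-batches or adaptive methods such as Adam, which is the optimizer used in the experiments of \cite{J}.

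\end{document}
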